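\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\renewcommand{\P}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\E}{\mathbf E}
\newcommand{\tE}{\tilde{\mathbf E}}
\newcommand{\tP}{\tilde P}
\newcommand{\EG}{\mathbf E_{\mathcal G}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\rate}{\mathsf r}
\newcommand{\eps}{\varepsilon}
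\renewcommand{\phi}{\varphi}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{Exact total variation asymptotics for the Poisson Hypothesis in replica-mean-field networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Under the Poisson Hypothesis, the nodes of a network are independent and receive Poisson inputs. For continuous-time fragmentation-interaction-aggregation processes, Davydov showed that this regime approximates a system of $M$ randomly connected replicas on some time interval, with an error $O(M^{-1/2})$ for one node at one time. We determine the asymptotics of the error itself, on any finite time interval. We assume that intensities grow at most linearly with the history of a node, that initial conditions are independent and have all moments, and that the limiting mean rates are bounded away from zero. For the trajectories of a given node in $k$ replicas, we find a correction to the Poisson Hypothesis that leaves an error $O((k/M)^{3/2})$ in total variation. This gives the leading constant of the error for $k=o(M)$. When $k/M$ has a positive limit, the error converges to the total variation distance between two explicit Gaussian measures. If all the nodes of $k$ replicas are observed, the transition occurs when $k$ is of order $\sqrt M$, and we compute its profile as well.
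\end{abstract}

\section{Introduction}

\subsection*{Motivation}
Networks whose agents act on each other at discrete instants, such as spiking neurons \cite{GL} or queues, are naturally described by point processes and their stochastic intensities. The resulting equations can rarely be solved. The Poisson Hypothesis, which goes back to Kleinrock \cite{Kl}, avoids this difficulty by feeding every node with independent Poisson processes whose rates are the mean rates of its neighbors. It retains the geometry of the network and leads to closed formulas in neural models \cite{BT}.

The replica-mean-field (RMF) construction justifies the hypothesis. One takes $M$ copies of the network and redirects each interaction to a random copy. Convergence as $M\to\infty$ was proved in discrete time in \cite{BDT}, for Galves-L\"ocherbach networks in \cite{D1}, and for continuous-time fragmentation-interaction-aggregation processes (cFIAPs) in \cite{D2}. Theorem 1.10 of \cite{D2} provides a time $T$ such that, for $t\le T$, the state and the aggregated input of one node at time $t$ are within $C/\sqrt M$ of their limits in total variation. It also states that finitely many replicas of a node converge weakly to independent copies. The same rate is obtained in \cite{AD} for a quadratic model, which lies outside the class considered here.

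These bounds do not say how large the error really is, or how many replicas can be observed before the hypothesis fails. We answer both questions on every finite time interval. For $k$ replicas of a node, the error is governed by one function $B$ and one Hilbert--Schmidt operator $S$, both computed from the dynamics under the Poisson Hypothesis. They give the first-order term for $k=o(M)$, and $S$ gives the limit when $k$ is proportional to $M$.

Several related results are known for other systems of $N$ particles. With bounded jump rates, Graham and M\'el\'eard \cite{GM} bound the distance to chaos of $k$ trajectories by $Ck^2/N$, and expansions of the marginals in powers of $1/N$ are given in \cite{Ru,PP}. For diffusions, the order $k/N$ is due to Lacker \cite{La}, and Hess-Childs and Rowan \cite{HR} obtain expansions for $k=o(N^{2/3})$. For $k$ proportional to $N$, limits given by a distance between two Gaussian laws are known in static models, such as exponential families \cite{DF} and the Curie--Weiss model \cite{JKLM}.

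The idea of passing to the limit in a likelihood ratio comes from Sznitman \cite{Sz} and Shiga and Tanaka \cite{ST}. Likelihood ratios are also used to study the distance to chaos in the recent preprint \cite{ALF}. An RMF system has simultaneous jumps, so it has no density with respect to its limit. We therefore change the law of the observed nodes only, as in the reference probability method of filtering theory \cite{Br}, and then integrate out the other nodes. This last step is the main part of the work.

The remainder of this section defines the model and states the theorem, which is proved in Section \ref{sec_proof}. Section \ref{sec_ex} shows that the correction is nonzero for excitatory Galves-L\"ocherbach networks and computes it in an example.

\subsection*{Continuous-time fragmentation-interaction-aggregation processes}
Fix $T>0$ and $K\ge2$, and write $[K]=\{1,\dots,K\}$. A \emph{history} is a pair $x=(z,\omega)$, where $z\ge0$ is an initial condition and $\omega$ is a finite subset of $(0,T]\times[K]$ whose points have distinct times. For a node of type $l\in[K]$, a point $(t,l)$ is a departure, and a point $(t,j)$ with $j\ne l$ is an arrival from type $j$.

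Let $\X$ be the space of histories, and let $x(\diff t,j)$ be the counting measure of the points with mark $j$. We write $x_t$ and $x_{t-}$ for the restrictions of $x$ to $(0,t]$ and $(0,t)$, and we set $w(x)=1+z+|\omega|$. A network is specified by measurable \emph{intensity maps} $\Lambda_l:[0,T]\times\X\to\R^+$ and initial laws $\mu_l$ on $\R^+$, for $l\in[K]$.

\begin{definition}
Let $M\ge2$. The \emph{$M$-replica dynamics} is a family of random histories $(X_{n,l})_{n\in[M],l\in[K]}$ with independent initial conditions $Z_{n,l}\sim\mu_l$. Put $\lambda_{n,l}(t)=\Lambda_l(t,X_{n,l})$. An \emph{event} is a pair $e=(j,v)$, where $j\in[K]$, $v\in[M]^K$ and $v_l\ne v_j$ for all $l\ne j$. It occurs with stochastic intensity $\lambda_{v_j,j}(t)/(M-1)^{K-1}$. When it occurs at time $t$, the point $(t,j)$ is added to each of the $K$ nodes $(v_l,l)$, which it is said to \emph{touch}. We denote the law of these dynamics by $\P$.
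\end{definition}

Thus a departure from $(n,j)$ is sent to each other type in an independent uniform replica different from $n$, as in \cite{D2}.

\begin{definition}
Given bounded measurable functions $\beta_1,\dots,\beta_K\ge0$ on $[0,T]$, set
\[
q_{l,l}(t,x)=\Lambda_l(t,x),\qquad q_{l,j}(t,x)=\beta_j(t)\quad(j\ne l).
\]
Let $\tP_l$ be the law of the history with initial law $\mu_l$ whose points of mark $j$ have intensity $q_{l,j}$. The \emph{Poisson Hypothesis dynamics} is the law $\tP_1\otimes\dots\otimes\tP_K$ for the functions $\beta$ that satisfy
\begin{equation}\label{eq_beta}
\beta_l(t)=\int\Lambda_l(t,x)\,\tP_l(\diff x),\qquad l\in[K],\ t\in[0,T].
\end{equation}
\end{definition}

\begin{assumption}\label{A1}
There is a constant $C_0$ such that $\Lambda_l(t,x)=\Lambda_l(t,x_{t-})\le C_0\,w(x_{t-})$ for all $l,t,x$. Each $\mu_l$ has finite moments of all orders.
\end{assumption}

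Under this assumption, \eqref{eq_beta} has a unique bounded solution (Lemma \ref{lem_beta}).

\begin{assumption}\label{A2}
We have $\min_l\inf_{t\le T}\beta_l(t)>0$.
\end{assumption}

\subsection*{Examples}
\begin{example}\label{ex_cfiap}
In a cFIAP \cite{D2}, the state of a node of type $l$ solves
\[
\begin{split}
\lambda(t)=z&+f\Big(\sum_{j\ne l}\int_0^th_{j\to l}(s)\,x(\diff s,j)\Big)+\int_0^t\big(g_l(s,\lambda(s-))-\lambda(s-)\big)\,x(\diff s,l)\\
&+\int_0^t\big(\sigma_l(s,\lambda(s))-\lambda(s)\big)\diff s .
\end{split}
\]
Here $f$ is Lipschitz with $f(0)=0$, the $h_{j\to l}$ are bounded, $g_l(s,y)\le y$ and $0\le\sigma_l(s,y)\le y$. As is implicit in \cite{D2}, we suppose that this equation defines $\lambda$ as a measurable function of $x$. We put $\Lambda_l(t,x)=\lambda(t-)\vee0$.

Since $\lambda\le z+C|\omega|$, Assumption \ref{A1} holds when the $\mu_l$ have all moments, which is weaker than the exponential moment required in \cite{D2}. Assumption \ref{A2} then holds as soon as no $\mu_l$ equals $\delta_0$. Indeed, given $z$, the node has no point with $\tP_l$-probability at least $e^{-C(1+z)}$, and in that case $\lambda(t)\ge ze^{-T}$.
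\end{example}

\begin{example}\label{ex_GL}
The excitatory Galves-L\"ocherbach model corresponds to $f(y)=|y|$, constant weights $h_{j\to l}\ge0$, and positive constants $g_l$ and $\sigma_l$. Both assumptions hold under the same conditions on the $\mu_l$, for the same reasons.
\end{example}

\subsection*{The main result}
We write $\|\cdot\|_{TV}$ for the total mass of the variation of a signed measure, and $d_{TV}(P,Q)=\frac12\|P-Q\|_{TV}$. Fix a type $i$. Let $P_{M,k}$ be the law of $(X_{1,i},\dots,X_{k,i})$ under $\P$, and let $\cH$ be the space of centered functions in $L^2(\tP_i)$.

An \emph{observable} is a measurable map $\psi$ from $\X$ to any measurable space. It can be the state at time $t$, the aggregated input at time $t$, or the whole history. We study
\[
\Delta_\psi(M,k)=d_{TV}\Big(\text{law of }\big(\psi(X_{m,i})\big)_{m\le k}\text{ under }\P,\ \big(\tP_i\circ\psi^{-1}\big)^{\otimes k}\Big).
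\]
Let $\Pi$ be the conditional expectation given $\psi$ under $\tP_i$. For $B\in\cH$ and a symmetric kernel $S\in\cH\otimes\cH$, put $B_\psi=\Pi B$ and $S_\psi=(\Pi\otimes\Pi)S$. We identify kernels with integral operators and denote by $(\varsigma_n)$ the eigenvalues of $S_\psi$ on $\Pi\cH$. With $(U_n)$ independent standard Gaussian variables, set
\begin{gather*}
c_\psi(k)=\frac12\int\Big|\sum_{m\le k}B_\psi(x_m)+\sum_{m<m'\le k}S_\psi(x_m,x_{m'})\Big|\diff\tP_i^{\otimes k},\qquad
c_\psi=\frac14\,\E\Big|\sum_n\varsigma_n(U_n^2-1)\Big|,\\
\Psi_\psi(\alpha)=d_{TV}\Big(\bigotimes_n\cN(0,1),\ \bigotimes_n\cN(0,1+\alpha\varsigma_n)\Big),\qquad 0\le\alpha\le1 .
\end{gather*}

\begin{theorem}\label{th_main}
Let $T>0$ be arbitrary and suppose that Assumptions \ref{A1} and \ref{A2} hold. There exist $B\in\cH$ and a symmetric $S\in\cH\otimes\cH$ with $I+S\ge0$, given by \eqref{eq_BS}, and a constant $C$ depending only on $T$ and the network, such that the following holds for every observable $\psi$.
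\begin{enumerate}
\item For all $M\ge2$ and $1\le k\le M$,
\[
\Big\|P_{M,k}-\Big(1+\frac1M\sum_{m\le k}B(x_m)+\frac1M\sum_{m<m'\le k}S(x_m,x_{m'})\Big)\tP_i^{\otimes k}\Big\|_{TV}\le C\Big(\frac kM\Big)^{3/2}.
\]
\item For the same $M$ and $k$,
\[
\Big|\Delta_\psi(M,k)-\frac{c_\psi(k)}M\Big|\le C\Big(\frac kM\Big)^{3/2}.
\]
Moreover, $c_\psi(k)\le Ck$, and $c_\psi(k)/k\to c_\psi$ as $k\to\infty$.
\item If $M\to\infty$ and $k/M\to\alpha_*\in(0,1]$, then $\Delta_\psi(M,k)\to\Psi_\psi(\alpha_*)<1$. If $S_\psi\ne0$, then for every sequence $k=k(M)\le M$ that tends to infinity,
\[
\Delta_\psi(M,k)\sim\Psi_\psi(k/M).
\]
\item If $M\to\infty$ and $k/\sqrt M\to u\in[0,\infty]$, then the total variation distance between the law of $(X_{m,l})_{m\le k,\,l\in[K]}$ and $(\tP_1\otimes\dots\otimes\tP_K)^{\otimes k}$ converges to
\[
1-\exp\Big(-\binom K2u^2\sum_{j=1}^K\int_0^T\beta_j(t)\diff t\Big).
\]
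\end{enumerate}
\end{theorem}

Take $k=1$ and let $\psi$ be the state or the aggregated input at time $t$. The bounds $C/\sqrt M$ of \cite[Theorem 1.10]{D2} then become
\[
\Delta_\psi(M,1)=\frac{\|B_\psi\|_{L^1(\tP_i)}}{2M}+O(M^{-3/2}),
\]
with no restriction on $T$. The weak convergence of finitely many replicas becomes convergence in total variation on path space, for any $k=o(M)$.

We will see that $I+S$ is the covariance in the central limit theorem for the nodes of type $i$. Statement 3 thus says that this change of covariance accounts for the whole limiting error. Statement 4 explains why statements 1--3 concern one type at a time. We do not address uniformity in $T$ or in $K$.

\section{Proof of the theorem}\label{sec_proof}
From now on, the letters $f,g,h$ no longer refer to Example \ref{ex_cfiap}. A measurable function $\phi$ on $\X$ is \emph{tame} if $|\phi|\le r\,w^r$ for some $r\ge1$, called its order. Every such function will be attached to a type $l$. We then write
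\[
\tE\phi=\int\phi\diff\tP_l,\qquad \bar x(\diff s,j)=x(\diff s,j)-q_{l,j}(s,x)\diff s .
\]
The function $\Lambda_{l,t}=\Lambda_l(t,\cdot)$ is attached to type $l$.

If $x$ has no point after time $s$, let $u(s,x)$ be the expectation of $\phi$ for a node with intensities $q_{l,j}$ started at time $s$ from the history $x$. For any $x\in\X$, put
\[
D_0\phi(x)=u(0,x_0)-\tE\phi,\qquad D_{s,j}\phi(x)=u\big(s,x_{s-}\cup\{(s,j)\}\big)-u(s,x_{s-}).
\]
We use the following pathwise form of the martingale representation for point processes \cite{Ja}.

\begin{lemma}\label{lem_rep}
If $\phi$ is tame of order $r$, then $|D_{s,j}\phi(x)|\le Cw(x_{s-})^r$. For every $x\in\X$ and $t\le T$,
\begin{equation}\label{eq_rep}
u(t,x_t)=\tE\phi+D_0\phi(x)+\sum_j\int_0^tD_{s,j}\phi(x)\,\bar x(\diff s,j).
\end{equation}
At $t=T$, the left-hand side equals $\phi(x)$.
\end{lemma}
\begin{proof}
The weight $w$ increases by one at a rate at most $Cw$. Hence $|u(s,x)|\le Cw(x)^r$, which gives the bound. Let $x$ have no point after $s_0$, and put $q(t)=\sum_jq_{l,j}(t,x)$. Conditioning on the next point gives, for $s\ge s_0$,
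\[
u(s,x)=e^{-\int_s^Tq}\phi(x)+\int_s^Te^{-\int_s^tq}\sum_jq_{l,j}(t,x)\,u\big(t,x\cup\{(t,j)\}\big)\diff t .
\]
Thus $u(\cdot,x)$ is absolutely continuous on $[s_0,T]$, with derivative $-\sum_jq_{l,j}(s,x)D_{s,j}\phi(x)$. For a general history, we add up these increments between consecutive points and the jumps at the points.
\end{proof}

The same proof applies to a bounded function $g$ of several independent nodes, as long as their histories have no simultaneous points. We then denote the left-hand side of \eqref{eq_rep} by $g_t$. Note also that $D_{s,j}\phi=0$ for $s\ge t$ if $\phi$ depends only on $x_{t-}$.

\begin{lemma}\label{lem_beta}
Under Assumption \ref{A1}, equation \eqref{eq_beta} has a unique bounded solution.
\end{lemma}
\begin{proof}
Let $F(\beta)$ be the right-hand side of \eqref{eq_beta}. Gr\"onwall's lemma, applied to the mean of $w(x_t)$, gives $F(\beta)_l(t)\le C(1+\sum_j\int_0^t\beta_j)$ with $C$ independent of $\beta$. So $F$ preserves the set $\{\beta:0\le\beta_l(t)\le2Ce^{2KCt}\}$.

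Now write \eqref{eq_rep} for $\Lambda_{l,t}$ with the rates $\beta$, and take its expectation with rates $\beta'$. This gives $|F(\beta')-F(\beta)|(t)\le C'\int_0^t|\beta'-\beta|$, where $C'$ depends on the suprema of $\beta$ and $\beta'$. Picard iteration gives existence, and Gr\"onwall's lemma gives uniqueness.
\end{proof}

We next define the reference measure. Fix $0\le k\le M$ and put $\alpha=k/M$. The nodes $X_m=X_{m,i}$ with $m\le k$ are called \emph{tagged}, and so are the events that touch them. For $m\le k$ and $j\in[K]$, the \emph{channel} $(m,j)$ is the set of events that add a point of mark $j$ to $X_m$. Each tagged event belongs to exactly one channel. For all $m\in[M]$ and $j\in[K]$, set
\[
a_{m,j}=\frac1{M-1}\sum_{n\ne m}\lambda_{n,j},\qquad\rho_{m,j}=\frac{a_{m,j}}{\beta_j}.
\]
Under $\P$, a channel $(m,j)$ with $j\ne i$ has total rate $a_{m,j}$. The law $\Q$ is obtained from $\P$ by modifying each of these channels in two ways.
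\begin{itemize}
\item The rate of each of its events is multiplied by $1+\eps_{m,j}=\rho_{m,j}^{-1}\one_{\{\rho_{m,j}\ge1/2\}}$.
\item It receives an additional \emph{ghost} event, of rate $\beta_j\one_{\{\rho_{m,j}<1/2\}}$, which adds a point of mark $j$ to $X_m$ and touches no other node.
\end{itemize}
For the modified channels we have
\begin{equation}\label{eq_eps}
|\eps_{m,j}|\le\min(1,2|\rho_{m,j}-1|),\qquad|\eps_{m,j}+\rho_{m,j}-1|\le8(\rho_{m,j}-1)^2 .
\end{equation}
We put $\eps_{m,j}=0$ if $m>k$ or $j=i$. Note that $\Q=\P$ when $k=0$.

Under $\Q$, every channel $(m,j)$ has total rate $q_{i,j}(t,X_m)$. By Lemma \ref{lem_rep}, for each bounded function $g$ of the tagged histories, $g_t$ is therefore a $\Q$-martingale in the filtration of the whole system. Its jumps occur at tagged events only. In particular, \emph{under $\Q$ the tagged histories have law $\tP_i^{\otimes k}$}.

Unless stated otherwise, $\E$ and $\|\cdot\|_p$ refer to $\Q$. We write $U=O(\delta)$ if $\|U\|_p\le C_p\delta$ for every $p<\infty$, and $U=O_2(\delta)$ if this holds for $p=2$. Constants are uniform in $M$, $k$, times and indices. They depend on tame functions only through their order.

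Let $\rate_e(s)$ be the $\Q$-rate of the event $e$. All our martingales $\cM$ are, up to their initial value, compensated sums of predictable jumps $J_e\cM(s)$. For $p\ge2$ they satisfy the Burkholder--Kunita inequality (see \cite{MR})
\begin{equation}\label{eq_BDG}
\E\sup_{t\le T}|\cM_t-\cM_0|^p\le C_p\,\E\Big(\int_0^T\sum_e\rate_e(J_e\cM)^2\diff s\Big)^{p/2}+C_p\,\E\int_0^T\sum_e\rate_e|J_e\cM|^p\diff s .
\end{equation}

\subsection*{Properties of the replica-mean-field and limit processes}
Let $w_{n,l}(t)=w((X_{n,l})_t)$, $\bar w=M^{-1}\sum_{n,l}w_{n,l}$ and $V=M^{-1}\sum_{n,l}w_{n,l}^2$. Apart from ghosts, the $\Q$-rates are at most twice the $\P$-rates. So a node $(n,l)$ is touched at rate at most $C(w_{n,l}+\bar w)$, and there is no explosion. Two given nodes $(n,l)\ne(n',l')$ are touched together at rate at most $C(w_{n,l}+w_{n',l'}+\bar w)/M$.

\begin{lemma}\label{lem_mom}
We have $w_{n,l}(T)=O(1)$. There is a constant $R$ such that $\Q(V(T)>R)\le C_pM^{-p}$ for every $p$.
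\end{lemma}
\begin{proof}
The drift of $w_{n,l}^p$ is at most $Cw_{n,l}^{p-1}(w_{n,l}+\bar w)$. After localization, H\"older's inequality and Gr\"onwall's lemma bound $\max_{n,l}\E w_{n,l}(t)^p$.

The drift of $V$ is at most $CV$. By \eqref{eq_BDG}, the supremum of its martingale part is $O(M^{-1/2})$. By independence, $V(0)-\E V(0)=O(M^{-1/2})$. Gr\"onwall's lemma gives $V(T)\le C+O(M^{-1/2})$, and Markov's inequality concludes.
\end{proof}

Let $q_{l,j}(s,X_{n,l})+d_{n,l,j}(s)$ be the $\Q$-intensity of $X_{n,l}(\diff s,j)$, and let $\bar\eps_{n,j}=(M-1)^{-1}\sum_{m\ne n}\eps_{m,j}$. We have $d_{n,l,j}=0$ for tagged nodes. For the other nodes,
\begin{equation}\label{eq_d}
d_{n,l,l}=\lambda_{n,l}\bar\eps_{n,l},\qquad
d_{n,l,j}=a_{n,j}-\beta_j+\frac{\one_{\{l\ne i\}}}{M-1}\sum_{n'\ne n}\lambda_{n',j}\bar\eps_{n',j}\quad(j\ne l).
\end{equation}

Let $\Phi=(\phi_l)_{l\in[K]}$ be a vector of tame functions, with $\phi_l$ attached to type $l$. We identify a single function attached to type $l$ with the vector whose other entries vanish. Define the $\Q$-martingale
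\[
W_t(\Phi)=\frac1{\sqrt M}\sum_{n,l}\Big(D_0\phi_l(X_{n,l})+\sum_j\int_0^tD_{s,j}\phi_l(X_{n,l})\big(\bar X_{n,l}(\diff s,j)-d_{n,l,j}(s)\diff s\big)\Big),
\]
and write $W=W_T$. An event touches at most $K$ nodes. Lemma \ref{lem_mom} and H\"older's inequality therefore give, for $p\ge2$,
\begin{equation}\label{eq_jumps}
\sum_e\rate_e|J_eW|^p=O(M^{1-p/2}),\qquad\sum_{e\text{ tagged}}\rate_e|J_eW|^p=O(kM^{-p/2}).
\end{equation}
In particular, $\sup_t|W_t(\Phi)|=O(1)$ by \eqref{eq_BDG}.

The fluctuations we need to control are
\[
\eta_l(\phi)=\frac1{\sqrt M}\sum_n\big(\phi(X_{n,l})-\tE\phi\big),\qquad\xi_l(t)=\eta_l(\Lambda_{l,t}).
\]
With $\bar\lambda_j=M^{-1}\sum_n\lambda_{n,j}$, we have
\begin{equation}\label{eq_a}
a_{m,j}-\beta_j=\frac{\xi_j}{\sqrt M}+\frac{\bar\lambda_j-\lambda_{m,j}}{M-1}.
\end{equation}
Summing \eqref{eq_rep} over the replicas gives
\begin{equation}\label{eq_fund}
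\eta_l(\phi)=W(\phi)+\frac1{\sqrt M}\sum_{n,j}\int_0^TD_{s,j}\phi(X_{n,l})\,d_{n,l,j}(s)\diff s .
\end{equation}

\begin{lemma}\label{lem_lln}
For tame $\phi$, we have $\eta_l(\phi)=O(1)$. The quantities $\rho_{m,j}-1$, $\eps_{m,j}$ and $d_{n,l,j}$ are $O(M^{-1/2})$, and $\bar\eps_{n,j}=O(\alpha M^{-1/2})$.
\end{lemma}
\begin{proof}
In this proof all weights are taken at time $T$. Put $|\xi|=\sum_l|\xi_l|$ and $w_n=\sum_lw_{n,l}$. By \eqref{eq_eps}, \eqref{eq_a} and Assumption \ref{A2}, we have $|\bar\eps_{n,j}|\le C(M^{-1/2}|\xi|+\bar w/M)$. Then \eqref{eq_d} gives
\[
|d_{n,l,j}|\le C(w_n+\bar w)\big(M^{-1/2}|\xi|+\bar w/M\big).
\]
Since $|D_{s,j}\Lambda_{l,t}|\le Cw\one_{\{s<t\}}$, it follows from \eqref{eq_fund} that
\[
|\xi(t)|\le\sum_l|W(\Lambda_{l,t})|+CV\Big(\int_0^t|\xi(s)|\diff s+\bar wM^{-1/2}\Big).
\]
On $\{V\le R\}$ we apply Gr\"onwall's lemma. On $\{V>R\}$ we use $|\xi|\le C\sqrt M\,V$ and Lemma \ref{lem_mom}. This gives $\xi_l(t)=O(1)$. The other claims follow from \eqref{eq_a}, \eqref{eq_eps}, \eqref{eq_d} and \eqref{eq_fund}.
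\end{proof}

We now introduce the limiting objects. Let $\tilde X_1,\dots,\tilde X_K$ be independent with laws $\tP_1,\dots,\tP_K$. Let $\Gamma_t$ be the symmetric bilinear form defined by
\[
\Gamma_t(\Phi,\Phi)=\sum_l\tE(D_0\phi_l)^2+\sum_j\int_0^t\E\Big[\Lambda_j(s,\tilde X_j)\Big(\sum_lD_{s,j}\phi_l(\tilde X_l)\Big)^2\Big]\diff s,
\]
and write $\Gamma=\Gamma_T$. By \eqref{eq_rep} and the It\^o isometry, $\Gamma(\phi,\phi)$ is the variance of $\phi$ when $\phi$ is a single function. Hence $\Gamma(\Phi,\Phi)\le K\sum_l\tE\phi_l^2$.

The \emph{response kernel} is the bounded function
\[
\kappa_{lj}(t,s)=\one_{\{j\ne l\}}\tE[D_{s,j}\Lambda_{l,t}],\qquad s<t.
\]
It measures the effect of an additional arrival from type $j$ at time $s$ on the mean rate of type $l$ at time $t$. Define vectors $\Theta_{l,t}$ by the Volterra equation
\begin{equation}\label{eq_Theta}
\Theta_{l,t}=\Lambda_{l,t}+\sum_j\int_0^t\kappa_{lj}(t,s)\,\Theta_{j,s}\diff s .
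\end{equation}
Its Neumann series converges. The entries of $\Theta_{l,t}$ are bounded by $Cw$ and depend only on $x_{t-}$. For $\phi$ attached to type $l$, put
\[
\phi^\sharp=\phi+\sum_{j\ne l}\int_0^T\tE[D_{s,j}\phi]\,\Theta_{j,s}\diff s,
\]
so that $\Lambda_{l,t}^\sharp=\Theta_{l,t}$.

\begin{lemma}\label{lem_lin}
For tame $\Phi,\Phi'$ and $\phi$, the following holds.
\begin{enumerate}
\item[(a)] $\E[W_0(\Phi)W_0(\Phi')]=\Gamma_0(\Phi,\Phi')$, and
\[
\sum_e\rate_eJ_eW(\Phi)J_eW(\Phi')=\partial_s\Gamma_s(\Phi,\Phi')+O(M^{-1/2}).
\]
\item[(b)] $\eta_l(\phi)=W(\phi^\sharp)+O(M^{-1/2}+\alpha)$.
\item[(c)] If $k=M$, then $\xi_l(t)=W(\Theta'_{l,t})+O(M^{-1/2})$. Here $\Theta'$ solves \eqref{eq_Theta} with $\kappa$ replaced by another bounded kernel, which does not depend on $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first identity follows from the independence of the initial conditions. In the second, replacing the $\Q$-rates by the $\P$-rates and discarding ghosts costs $O(M^{-1/2})$, by Lemma \ref{lem_lln}. Dropping the constraints $v_l\ne v_j$ and replacing $M-1$ by $M$ costs $O(1/M)$. What remains is a polynomial in empirical means of tame functions. Each of these is within $O(M^{-1/2})$ of its $\tE$-mean.

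(b) By \eqref{eq_d}, for untagged nodes we have $d_{n,l,j}=\one_{\{j\ne l\}}(a_{n,j}-\beta_j)+O(\alpha M^{-1/2})$. Using the same expression for the $k$ tagged nodes changes \eqref{eq_fund} by $O(\alpha)$. Write $F=D_{s,j}\phi$ and insert \eqref{eq_a}. We obtain
\begin{equation}\label{eq_lin}
\eta_l(\phi)=W(\phi)+\sum_{j\ne l}\int_0^T\Big(\tE[F]\,\xi_j(s)+\frac{\mathcal R_{l,j}(F,s)}{\sqrt M}\Big)\diff s+O(\alpha),
\end{equation}
where
\[
\mathcal R_{l,j}(F,s)=\eta_l(F)\xi_j(s)+\frac1{M-1}\sum_nF(X_{n,l})\big(\bar\lambda_j(s)-\lambda_{n,j}(s)\big)=O(1).
\]
For $\phi=\Lambda_{l,t}$, comparison with \eqref{eq_Theta} and Gr\"onwall's lemma give $\xi_l(t)=W(\Theta_{l,t})+O(M^{-1/2}+\alpha)$. Substituting this in \eqref{eq_lin} proves (b).

(c) If $k=M$, then $d_{n,i,j}=0$. For $j\ne i$, \eqref{eq_eps} and \eqref{eq_a} give $\bar\eps_{n,j}=-M^{-1/2}\xi_j/\beta_j+O(1/M)$. For $l\ne i$ we thus have, up to $O(1/M)$,
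\[
d_{n,l,l}=-\frac{\lambda_{n,l}\,\xi_l}{\beta_l\sqrt M},\qquad d_{n,l,i}=\frac{\xi_i}{\sqrt M},\qquad d_{n,l,j}=0\quad(j\ne i,l).
\]
Insert this in \eqref{eq_fund} and replace empirical means by $\tE$-means. We get
\[
\xi_l(t)=W(\Lambda_{l,t})+\sum_j\int_0^t\kappa'_{lj}(t,s)\xi_j(s)\diff s+O(M^{-1/2}),
\]
with $\kappa'$ bounded and deterministic. We conclude as in (b).
\end{proof}

\subsection*{Conditioning on the tagged nodes}
Let $\cG$ be the $\sigma$-field generated by the tagged histories on $[0,T]$, and write $\EG=\E[\,\cdot\,|\,\cG]$. We decompose $W$ in two ways.

First, call a square-integrable martingale \emph{free} if it is the sum of a function of the untagged initial conditions and a compensated sum of jumps at untagged events. Let $W^\circ$ be the free martingale obtained from $W$ by deleting the tagged initial terms and the compensated jumps at tagged events. By \eqref{eq_BDG} and \eqref{eq_jumps},
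\begin{equation}\label{eq_free}
\sup_t|W_t-W^\circ_t|=O(\sqrt\alpha).
\end{equation}

Second, define the tame function $\pi\Phi\in\cH$ by
\begin{gather*}
\pi\Phi(x)=\phi_i(x)-\tE\phi_i+\sum_j\int_0^T\nu_j(s)\,\bar x(\diff s,j),\\
\nu_j(s)=\frac1{\beta_j(s)}\sum_{l\ne i}\tE\big[q_{l,j}(s,\cdot)D_{s,j}\phi_l\big].
\end{gather*}
Then $D_0\pi\Phi=D_0\phi_i$ and $D_{s,j}\pi\Phi=D_{s,j}\phi_i+\nu_j(s)$. Expanding the definition of $\Gamma$ shows that
\begin{equation}\label{eq_pi}
\langle\pi\Phi,\phi\rangle=\Gamma(\Phi,\phi)\qquad\text{for tame }\phi\in\cH .
\end{equation}
Let $W^\perp(\Phi)$ be the martingale with terminal value $W(\Phi)-M^{-1/2}\sum_{m\le k}\pi\Phi(X_m)$. Its initial value is centered and depends only on the untagged initial conditions.

\begin{lemma}\label{lem_cond}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] If $\cM$ is free, then $\EG\cM_t=\E\cM_0$.
\item[(b)] If the $H_{m,j}$ are predictable and square integrable, with $\EG H_{m,j}(s)=O_2(\delta)$, then
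\[
\EG\sum_{m\le k}\sum_{j\ne i}\int_0^tH_{m,j}(s)\,\bar X_m(\diff s,j)=O_2(\sqrt k\,\delta).
\]
\item[(c)] For every bounded $\cG$-measurable $g$,
\[
\E\int_0^T\Big|\sum_e\rate_e\,J_eg\,J_eW^\perp\Big|\diff s\le C\|g\|_2\frac{\sqrt k}M .
\]
In particular, $\EG W^\perp_T=O_2(\sqrt k/M)$.
\item[(d)] $\EG[W_t(\Phi)W_t(\Phi')]=\Gamma_t(\Phi,\Phi')+O_2(\sqrt\alpha)$.
\item[(e)] Let $F,F'$ be tame, and let $(n,l)\ne(n,j)$ be untagged. Then
\[
\EG[F(X_{n,l})F'(X_{n,j})]=\tE F\,\tE F'+O_2(\sqrt\alpha).
\]
Likewise, $\EG F(X_{n,l})=\tE F+O_2(\sqrt\alpha)$ for every untagged node.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g$ be bounded and $\cG$-measurable. The jump of $g_s$ takes the same $\cG$-measurable value $g_{m,j}(s)$ at all events of the channel $(m,j)$. The It\^o isometry gives
\begin{equation}\label{eq_iso}
\sum_{m\le k}\sum_j\E\int_0^Tg_{m,j}(s)^2\,q_{i,j}(s,X_m)\diff s\le\|g\|_2^2 .
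\end{equation}

(a) The martingales $g_t$ and $\cM_t$ have no common jumps, and their initial values are independent. Hence $\E[g\cM_t]=\E g\,\E\cM_0$.

(b) The expectation of $g$ times the sum of integrals is $\sum_{m,j}\int_0^t\beta_j\,\E[g_{m,j}\,\EG H_{m,j}]\diff s$. By Cauchy--Schwarz and \eqref{eq_iso}, it is at most $C\|g\|_2\sqrt k\,\delta$ in absolute value.

(c) At an event $e=(j,v)$ of the channel $(m,j)$, we have
\[
J_eW^\perp=\frac1{\sqrt M}\Big(\sum_{l\ne i}D_{s,j}\phi_l(X_{v_l,l})-\nu_j(s)\Big).
\]
For a ghost, the sum over $l$ is absent. We sum over the channel with weights $\rate_e$, and replace empirical means by $\tE$-means as in Lemma \ref{lem_lin}(a). If $j=i$, the sum over $l$ contributes $\lambda_{m,i}(\nu_i+O(M^{-1/2}))$. If $j\ne i$, it contributes $(1+\eps_{m,j})(\beta_j\nu_j+O(M^{-1/2}))$. In both cases the leading term cancels, and
\[
\sum_{e\in(m,j)}\rate_eJ_eW^\perp=q_{i,j}(s,X_m)\,O(1/M).
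\]
Cauchy--Schwarz and \eqref{eq_iso} give the bound. The last claim follows by duality, since $\E[g_0W_0^\perp]=0$.

(d) By \eqref{eq_free}, we may replace $W$ by $W^\circ$. The product $W^\circ(\Phi)W^\circ(\Phi')$ minus its predictable bracket is free. By Lemma \ref{lem_lin}(a) and \eqref{eq_jumps}, the mean of its initial value plus this bracket equals $\Gamma_t(\Phi,\Phi')+O(M^{-1/2}+\alpha)$. Now apply (a).

(e) Since $d_{n,l,j}=O(M^{-1/2})$, formula \eqref{eq_rep} gives $F(X_{n,l})=\cM_T+O(M^{-1/2})$. Here $\cM$ is a martingale with initial value $\tE F+D_0F(X_{n,l})$, which jumps only when $(n,l)$ is touched. Let $\cM'$ be the analogous martingale for $F'(X_{n,j})$.

The two nodes are touched together at rate $O(1/M)$, so $\langle\cM,\cM'\rangle=O(1/M)$. The martingale $\cM\cM'-\langle\cM,\cM'\rangle$ has mean $\tE F\,\tE F'$. It jumps only when one of the two nodes is touched, by amounts bounded by a single $O(1)$ variable. Tagged events of this kind have total rate $O(\alpha)$, so their compensated contribution is $O_2(\sqrt\alpha)$. The rest of the martingale is free, and (a) applies. For a single node, we argue in the same way with $\cM$ alone.
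\end{proof}

\subsection*{First-order correction to the Poisson approximation}
For $k\ge1$, put
\[
Y_t=\sum_{m\le k}\sum_{j\ne i}\int_0^t(\rho_{m,j}(s)-1)\,\bar X_m(\diff s,j),
\]
and let $L$ solve $L_t=1+\int_0^tL_{s-}\diff Y_s$. Explicitly,
\begin{equation}\label{eq_L}
\log L_T=\sum_{m\le k}\sum_{j\ne i}\Big(\int_0^T\log\rho_{m,j}\;X_m(\diff s,j)-\int_0^T(\rho_{m,j}-1)\beta_j\diff s\Big).
\end{equation}
Let $\P'$ be the law obtained from $\Q$ by multiplying all rates in each channel $(m,j)$, $j\ne i$, by $\rho_{m,j}$. It is nonexplosive. The likelihood ratio formula for marked point processes \cite{Ja} therefore says that $\P'=L_T\Q$ and that $L$ is a $\Q$-martingale.

\begin{lemma}\label{lem_L}
We have $d_{TV}(\P,\P')\le CM^{-2}$ and
\[
\Big\|L_T-1-\int_0^T(1+Y_{t-})\diff Y_t\Big\|_1\le C\alpha^{3/2}.
\]
\end{lemma}
\begin{proof}
The rates under $\P$ and $\P'$ agree, except that a channel with $\rho_{m,j}<1/2$ produces only ghosts under $\P'$, at the same total rate $a_{m,j}\le\beta_j$. We couple the two dynamics until the first such event. This bounds their distance by $\sum_{m,j}\int_0^T\beta_j\P(\rho_{m,j}<1/2)\diff s$. Lemma \ref{lem_lln} with $k=0$ and Markov's inequality give the first claim.

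For $p\ge2$ and predictable $H$, \eqref{eq_BDG} and Lemma \ref{lem_lln} give
\begin{equation}\label{eq_HY}
\Big\|\sup_t\Big|\int_0^tH\diff Y\Big|\Big\|_p\le C_p\sqrt\alpha\,\sup_s\|H_s\|_{2p}.
\end{equation}
Let $\tau=\inf\{t:L_t>2\}$. We apply \eqref{eq_HY} up to time $\tau$, successively with $H=L_-$, $H=L_--1$ and $H=L_--1-Y_-$. Uniformly on $[0,\tau\wedge T]$, this gives
\[
L-1=O(\alpha^{1/2}),\qquad L-1-Y=O(\alpha),\qquad L-1-\int(1+Y_-)\diff Y=O(\alpha^{3/2}).
\]
The first estimate also shows that $\Q(\tau\le T)\le C\alpha^3$. Since $\E[L_T;\tau\le T]=\E[L_\tau;\tau\le T]$, Cauchy--Schwarz shows that the event $\{\tau\le T\}$ contributes at most $C\alpha^{3/2}$.
\end{proof}

We can now define the correction. Let $(b_l)$ be the bounded solution of
\begin{equation}\label{eq_b}
b_l(t)=\sum_{j\ne l}\int_0^t\Big(\kappa_{lj}(t,s)b_j(s)+\Gamma\big((D_{s,j}\Lambda_{l,t})^\sharp,\Theta_{j,s}\big)\Big)\diff s .
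\end{equation}
For $j\ne i$, define the tame function $\theta_{j,t}\in\cH$, which depends only on $x_{t-}$, by
\begin{equation}\label{eq_theta}
\theta_{j,t}(x)=\pi\Theta_{j,t}(x)+\sum_{j'\ne i}\int_{(0,t)}\frac{\Gamma(\Theta_{j,t},\Theta_{j',s})}{\beta_{j'}(s)}\,\bar x(\diff s,j').
\end{equation}
Finally, set
\begin{equation}\label{eq_BS}
\begin{split}
B(x)&=\sum_{j\ne i}\int_0^T\frac{b_j(t)+\theta_{j,t}(x)}{\beta_j(t)}\,\bar x(\diff t,j),\\
S(x,y)&=\sum_{j\ne i}\int_0^T\frac{\theta_{j,t}(y)\,\bar x(\diff t,j)+\theta_{j,t}(x)\,\bar y(\diff t,j)}{\beta_j(t)} .
\end{split}
\end{equation}
The function $B$ is centered, and $S$ is centered in each variable. By the It\^o isometry,
\begin{equation}\label{eq_norms}
\|B\|^2=\sum_{j\ne i}\int_0^T\frac{b_j(t)^2+\|\theta_{j,t}\|^2}{\beta_j(t)}\diff t,\qquad
\|S\|^2=2\sum_{j\ne i}\int_0^T\frac{\|\theta_{j,t}\|^2}{\beta_j(t)}\diff t .
\end{equation}

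Let $\phi\in\cH$ be tame, and put $\chi_j(t)=\tE D_{t,j}\phi$. For $j\ne i$ and bounded deterministic $h$, we have $\tE[\phi\int h\,\beta_j^{-1}\bar x(\diff t,j)]=\int h\chi_j\diff t$. With \eqref{eq_pi} and \eqref{eq_theta}, this gives
\[
\langle\phi,S\phi\rangle=2\sum_{j\ne i}\int_0^T\chi_j(t)\langle\theta_{j,t},\phi\rangle\diff t=2\Gamma(\phi^\sharp-\phi,\phi)+\Gamma(\phi^\sharp-\phi,\phi^\sharp-\phi).
\]
Therefore
\begin{equation}\label{eq_cov}
\langle\phi,(I+S)\phi\rangle=\Gamma(\phi^\sharp,\phi^\sharp),
\end{equation}
and $I+S\ge0$ by density.

\begin{lemma}\label{lem_filter}
For $m\le k$ and $j\ne i$,
\[
\EG\big[(1+Y_{t-})(a_{m,j}(t)-\beta_j(t))\big]=\frac1M\Big(b_j(t)+\sum_{m'\le k}\theta_{j,t}(X_{m'})\Big)+O_2(\alpha M^{-1/2}).
\]
\end{lemma}
\begin{proof}
Write $\zeta_{m,j}=a_{m,j}-\beta_j$. We use repeatedly that $M^{-1/2}\le\sqrt\alpha$ and $\sqrt k/M\le\alpha$.

\emph{The term $\EG\zeta_{m,j}$.} Consider the remainder in \eqref{eq_lin}. By Lemmas \ref{lem_lin}(b) and \ref{lem_cond}(d), its first part has conditional expectation $\Gamma(F^\sharp,\Theta_{j,s})+O_2(\sqrt\alpha)$. In its second part, we replace $\bar\lambda_j$ by $\beta_j$ and discard the indices $n\le k$, at a cost $O(\sqrt\alpha)$. Each remaining summand has conditional expectation $O_2(\sqrt\alpha)$ by Lemma \ref{lem_cond}(e). Hence
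\[
\EG\mathcal R_{l,j}(F,s)=\Gamma(F^\sharp,\Theta_{j,s})+O_2(\sqrt\alpha).
\]
Take $\phi=\Lambda_{l,t}$ in \eqref{eq_lin}, and compare with \eqref{eq_Theta} and \eqref{eq_b}. The variables
\[
\EG[\xi_l(t)-W(\Theta_{l,t})]-M^{-1/2}b_l(t)
\]
solve a linear Volterra equation with kernel $\kappa$ and forcing $O_2(\alpha)$. They are therefore $O_2(\alpha)$.

We compute $\EG W(\Theta_{j,t})$ by Lemma \ref{lem_cond}(c). Also, $\EG[\bar\lambda_j-\lambda_{m,j}]=O_2(\sqrt\alpha)$ by Lemma \ref{lem_cond}(e), since $(m,j)$ is untagged. So \eqref{eq_a} gives
\begin{equation}\label{eq_first}
\EG\zeta_{m,j}(t)=\frac1M\Big(b_j(t)+\sum_{m'\le k}\pi\Theta_{j,t}(X_{m'})\Big)+O_2(\alpha M^{-1/2}).
\end{equation}

\emph{The term $\EG[Y_{t-}\zeta_{m,j}]$.} For fixed $t$, we have $Y_{t-}=Y_t$ almost surely, and $Y_t=O(\sqrt\alpha)$ by \eqref{eq_HY}. By \eqref{eq_a}, Lemma \ref{lem_lin}(b) and \eqref{eq_free},
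\begin{equation}\label{eq_zeta}
\zeta_{m,j}(t)=M^{-1/2}\big(W^\circ_t(\Theta_{j,t})+O(\sqrt\alpha)\big).
\end{equation}
Fix $t$ and put $\cM_s=W^\circ_s(\Theta_{j,t})$. The martingales $Y$ and $\cM$ have no common jumps, so
\[
Y_t\cM_t=\int_0^tY_{s-}\diff\cM_s+\int_0^t\cM_{s-}\diff Y_s .
\]
The first integral is free and starts at $0$, so its conditional expectation vanishes.

In the second integral, the integrand of $\bar X_{m'}(\diff s,j')$ is $\cM_{s-}\zeta_{m',j'}(s)/\beta_{j'}(s)$. Since $\Theta_{j',s}$ depends only on $x_{s-}$, we have $\Gamma_s(\cdot,\Theta_{j',s})=\Gamma(\cdot,\Theta_{j',s})$. By \eqref{eq_zeta}, \eqref{eq_free} and Lemma \ref{lem_cond}(d), the conditional expectation of this integrand is thus
\[
M^{-1/2}\Big(\frac{\Gamma(\Theta_{j,t},\Theta_{j',s})}{\beta_{j'}(s)}+O_2(\sqrt\alpha)\Big).
\]
We apply Lemma \ref{lem_cond}(b) to the integrand minus this deterministic leading term. The resulting error in $\EG[Y_t\cM_t]$ is $O_2(\sqrt k\,M^{-1/2}\sqrt\alpha)=O_2(\alpha)$. Hence
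\[
\EG[Y_{t-}\zeta_{m,j}(t)]=\frac1M\sum_{m'\le k}(\theta_{j,t}-\pi\Theta_{j,t})(X_{m'})+O_2(\alpha M^{-1/2}).
\]
Adding \eqref{eq_first} proves the lemma.
\end{proof}

\begin{proof}[Proof of statements 1 and 2 of Theorem \ref{th_main}]
Under $\P'$, the tagged histories have density $\EG L_T$ with respect to $\tP_i^{\otimes k}$. By Lemma \ref{lem_L}, this density is within $C\alpha^{3/2}$ in $L^1$ of
\[
1+\EG\sum_{m\le k}\sum_{j\ne i}\int_0^T\frac{(1+Y_{t-})(a_{m,j}-\beta_j)}{\beta_j}\,\bar X_m(\diff t,j).
\]
Subtract from the numerator the leading term of Lemma \ref{lem_filter}, which is predictable and $\cG$-measurable. By Lemma \ref{lem_cond}(b), the difference contributes $O_2(\sqrt k\,\alpha M^{-1/2})=O_2(\alpha^{3/2})$. By \eqref{eq_BS}, the leading term contributes
\[
\frac1M\sum_mB(X_m)+\frac1M\sum_{m<m'}S(X_m,X_{m'}).
\]
Since $d_{TV}(\P,\P')\le CM^{-2}\le C\alpha^{3/2}$, statement 1 follows.

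Conditioning on $\psi(x_1),\dots,\psi(x_k)$ is a contraction of $L^1$, and it replaces $B,S$ by $B_\psi,S_\psi$. This gives the inequality in statement 2. The terms in the definition of $c_\psi(k)$ are orthogonal, so their sum has $L^2$ norm at most $Ck$.

As $k\to\infty$, we have $k^{-1}\sum_mB_\psi(x_m)\to0$ in $L^2$. By the limit theorem for degenerate $U$-statistics \cite[Section 5.5.2]{Se}, $k^{-1}\sum_{m<m'}S_\psi(x_m,x_{m'})$ converges in law to $\frac12\sum_n\varsigma_n(U_n^2-1)$. The $L^2$ bound gives convergence of the absolute first moments. Thus $c_\psi(k)/k\to c_\psi$.
\end{proof}

\subsection*{A positive fraction of the replicas: the Gaussian limit}
We show that the likelihood ratio can be approximated by functions of finitely many linear statistics. A central limit theorem for these statistics then identifies the limiting distance. We write $\iota=\sqrt{-1}$.

\begin{lemma}\label{lem_clt}
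Let $\Phi$ be tame. Take either $k=0$ and $\Phi^*=\Phi$, or $k=M$ and $\Phi^*=\Phi-\pi\Phi$. Then, as $M\to\infty$,
\[
\EG\exp\big(\iota W^\perp_T(\Phi)\big)\to\exp\big(-\tfrac12\Gamma(\Phi^*,\Phi^*)\big)\quad\text{in }L^1 .
\]
\end{lemma}
\begin{proof}
In both cases, $\cM=W^\perp(\Phi)$ equals $W(\Phi^*)$. Let $g$ be $\cG$-measurable with $|g|\le1$, and put $f(t)=\E[g_te^{\iota\cM_t}]$. The drift of $g_te^{\iota\cM_t}$ is
\[
e^{\iota\cM}\sum_e\rate_e\Big(g_t\big(e^{\iota J_e\cM}-1-\iota J_e\cM\big)+J_eg\,\big(e^{\iota J_e\cM}-1\big)\Big).
\]
By Lemma \ref{lem_lin}(a) and \eqref{eq_jumps}, the first part of the sum equals $-\frac12g_t\,\partial_t\Gamma_t(\Phi^*,\Phi^*)+O(M^{-1/2})$.

The second part vanishes if $k=0$. If $k=M$, its modulus is at most
\[
\Big|\sum_e\rate_eJ_eg\,J_e\cM\Big|+\sum_e\rate_e|J_eg|(J_e\cM)^2 .
\]
The expected time integral of this quantity is at most $CM^{-1/2}$. This follows from Lemma \ref{lem_cond}(c) for the first sum, and from Cauchy--Schwarz, \eqref{eq_iso} and \eqref{eq_jumps} for the second.

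Hence $f(t)=f(0)-\frac12\int_0^tf(s)\diff\Gamma_s(\Phi^*,\Phi^*)+O(M^{-1/2})$, uniformly in $g$. Moreover, $f(0)=\E g\,\E e^{\iota\cM_0}$, and $\cM_0$ converges in law to $\cN(0,\Gamma_0(\Phi^*,\Phi^*))$ by the classical central limit theorem. Gr\"onwall's lemma gives $f(T)=e^{-\Gamma(\Phi^*,\Phi^*)/2}\,\E g+o(1)$, uniformly in $g$. This is the claim.
\end{proof}

We will use the following elementary fact twice. Let $V_M$ be tight random vectors, measurable for $\sigma$-fields $\cG_M$. Suppose that the conditional characteristic function of $V'_M$ given $\cG_M$ converges in $L^1$, at each point, to that of a Gaussian vector $U$. Then for bounded continuous $F$,
\begin{equation}\label{eq_fact}
\E[F(V_M+V_M')\,|\,\cG_M]-\bar F(V_M)\to0\ \text{ in }L^1,\qquad\text{where }\bar F(v)=\E F(v+U).
\end{equation}
This is clear for trigonometric polynomials. These approximate $F$ uniformly on compact sets while remaining uniformly bounded, which gives the general case.

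In the rest of this subsection, $\Q$, $\P'$ and $L$ are built with all $M$ nodes of type $i$ tagged, and $k$ only counts the observed nodes. We assume $k/M\to\alpha_*\in(0,1]$ and put
\[
\ell=\E[L_T\,|\,\psi(X_1),\dots,\psi(X_k)].
\]
By Lemma \ref{lem_L}, $\Delta_\psi(M,k)=\frac12\|\ell-1\|_1+o(1)$. For a finite family $\mathbf f$ of functions, let $V(\mathbf f)=k^{-1/2}\sum_{m\le k}\mathbf f(X_m)$.

\begin{lemma}\label{lem_suff}
For $R>1$, we have $\limsup_M\E[L_T;L_T>R]\le C/\log R$. For every $\delta>0$, there exist a finite family $\mathbf f$ of bounded functions in $\Pi\cH$ and a bounded continuous function $F$ such that
\[
\limsup_M\|\ell-F(V(\mathbf f))\|_1\le\delta .
\]
\end{lemma}
\begin{proof}
\emph{Uniform integrability.} By \eqref{eq_L}, $\log L_T\le Y_T$. Under $\P$, the variable $Y_T$ is the sum of the martingale term $\sum_{m,j}\int(\rho_{m,j}-1)(X_m(\diff s,j)-a_{m,j}\diff s)$ and of $\sum_{m,j}\int\beta_j(\rho_{m,j}-1)^2\diff s$. Both are bounded in $L^1(\P)$, by Lemma \ref{lem_lln} with no tagged node. Thus
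\[
\E[L_T;L_T>R]=\P'(L_T>R)\le\P(Y_T>\log R)+o(1)\le\frac C{\log R}+o(1).
\]

\emph{Expansion of $\log L_T$.} We have $\E\sum_{m,j}\int|\rho_{m,j}-1|^3X_m(\diff s,j)\le CM^{-1/2}$. So, with probability tending to one, $|\rho_{m,j}-1|\le1/2$ at all the points appearing in \eqref{eq_L}, and we may expand the logarithm to second order. The quadratic term differs from its compensator by $O(M^{-1/2})$. Put $\bar A_j(\diff t)=M^{-1/2}\sum_{m\le M}\bar X_m(\diff t,j)$, which has bracket $\beta_j\diff t$. Using \eqref{eq_a}, we find that
\begin{equation}\label{eq_LAN}
\log L_T-\sum_{j\ne i}\Big(\int_0^T\frac{\xi_j}{\beta_j}\diff\bar A_j-\frac12\int_0^T\frac{\xi_j^2}{\beta_j}\diff t\Big)\to0\quad\text{in $\Q$-probability.}
\end{equation}

\emph{Reduction to finitely many variables.} Split $(0,T]$ into intervals of equal length $h$. On each interval, let $\Theta^h_{j,t}$ be the average of $\Theta'_{j,\cdot}$ over the preceding interval, with $\Theta^h_{j,t}=0$ on the first one. The step process $\xi^h_j(t)=W(\Theta^h_{j,t})$ is predictable. By Lemma \ref{lem_lin}(a) and (c),
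\[
\limsup_M\int_0^T\E(\xi_j-\xi_j^h)^2\diff t\le\int_0^T\Gamma\big(\Theta'_{j,t}-\Theta^h_{j,t},\Theta'_{j,t}-\Theta^h_{j,t}\big)\diff t .
\]
The right-hand side tends to $0$ with $h$, because $t\mapsto\Theta'_{j,t}$ is bounded and measurable with values in $\bigoplus_lL^2(\tP_l)$.

The integral of $\diff\bar A_j/\beta_j$ over an interval has the form $W(\phi)$ with $\phi$ tame. So, once $\xi$ is replaced by $\xi^h$, the sum in \eqref{eq_LAN} is a fixed polynomial $p_h$ in $W(\mathbf\Phi)$, for a finite tame family $\mathbf\Phi$. The map $y\mapsto e^y\wedge R$ is bounded and Lipschitz. Choosing $R$ large and then $h$ small, we see that $F_0=e^{p_h}\wedge R$ satisfies
\[
\limsup_M\|L_T-F_0(W(\mathbf\Phi))\|_1\le\delta/2 .
\]

\emph{Conditioning.} Put $\boldsymbol\phi=\pi\mathbf\Phi$, so that $W(\mathbf\Phi)=\eta_i(\boldsymbol\phi)+W_T^\perp(\mathbf\Phi)$. We apply Lemma \ref{lem_clt} to linear combinations of $\mathbf\Phi$, and then \eqref{eq_fact}. This gives a bounded continuous $F_1$ such that $\EG F_0(W(\mathbf\Phi))-F_1(\eta_i(\boldsymbol\phi))\to0$ in $L^1$. Next, write
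\[
\eta_i(\boldsymbol\phi)=\sqrt{\frac kM}\,V(\Pi\boldsymbol\phi)+\frac1{\sqrt M}\Big(\sum_{m\le k}(\boldsymbol\phi-\Pi\boldsymbol\phi)(X_m)+\sum_{m>k}\boldsymbol\phi(X_m)\Big).
\]
Given $\psi(X_1),\dots,\psi(X_k)$, the last term is a sum of independent centered vectors. Its conditional covariance converges by the law of large numbers, and the sum of the conditional third absolute moments tends to $0$ in $L^1$. Lyapunov's theorem and \eqref{eq_fact} give a bounded continuous $F$ with
\[
\limsup_M\|\ell-F(V(\Pi\boldsymbol\phi))\|_1\le\delta/2 .
\]
Finally, we replace $\Pi\boldsymbol\phi$ by bounded elements of $\Pi\cH$ that are close enough to it in $L^2$.
\end{proof}

\begin{proof}[Proof of statement 3 of Theorem \ref{th_main}]
For a finite family $\mathbf f=(f_a)$ in $\Pi\cH$, let $\gamma_0$ and $\gamma_1$ be the centered Gaussian laws with covariances $\langle f_a,f_{a'}\rangle$ and $\langle f_a,(I+\alpha_*S_\psi)f_{a'}\rangle$. Suppose that the $f_a$ are bounded. Under $\Q$, the vector $V(\mathbf f)$ converges in law to $\gamma_0$. We claim that under $\P$, and hence under $\P'$, it converges to $\gamma_1$.

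By linearity, it suffices to treat one function $f$. Let $\bar f=M^{-1}\sum_{m\le M}f(X_m)$, and write
\[
V(f)=\sqrt{k/M}\,\eta_i(f)+k^{-1/2}\sum_{m\le k}(f(X_m)-\bar f).
\]
Lemmas \ref{lem_lin}(b) and \ref{lem_clt} with no tagged node, together with \eqref{eq_cov}, show that $\eta_i(f)$ converges to $\cN(0,\langle f,(I+S)f\rangle)$ under $\P$. Given the unordered family of the $M$ values $f(X_m)$, the first $k$ values form a uniform sample without replacement. Their population is bounded, and its variance tends to $\|f\|^2$ in probability. By the central limit theorem for such samples \cite{Ha}, the second term is conditionally asymptotically $\cN(0,(1-\alpha_*)\|f\|^2)$. If this variance is zero, Chebyshev's inequality suffices. Adding the two variances proves the claim.

Total variation is lower semicontinuous under weak convergence. Consequently, the supremum of $d_{TV}(\gamma_0,\gamma_1)$ over finite families is the same for every dense subspace of $\Pi\cH$. For the span of an eigenbasis of $S_\psi$, it equals $\Psi_\psi(\alpha_*)$. For bounded functions, semicontinuity and the claim then give
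\[
\liminf_M\Delta_\psi(M,k)\ge\Psi_\psi(\alpha_*).
\]

Conversely, take $\mathbf f$ and $F$ from Lemma \ref{lem_suff}. Testing $\ell-F(V(\mathbf f))$ against bounded continuous functions of $V(\mathbf f)$ gives $\|\gamma_1-F\gamma_0\|_{TV}\le\delta$. Therefore
\[
\limsup_M\|\ell-1\|_1\le\delta+\int|F-1|\diff\gamma_0\le2\delta+2\Psi_\psi(\alpha_*).
\]
This proves that $\Delta_\psi(M,k)\to\Psi_\psi(\alpha_*)$. The limit is less than $1$. Indeed, by Jensen's inequality and Lemma \ref{lem_suff}, for a large fixed $R$ and all large $M$,
\[
1-\tfrac12\|\ell-1\|_1=\E[\ell\wedge1]\ge\E[L_T\wedge1]\ge R^{-1}\E[L_T;L_T\le R]\ge\frac1{2R}.
\]

It remains to prove the equivalence when $S_\psi\ne0$. In this case $c_\psi>0$, and $\Psi_\psi>0$ on $(0,1]$. Since $\Psi_\psi(1)<1$, no eigenvalue equals $-1$, and so $\inf_n(1+\varsigma_n)>0$. The Hellinger affinity of the Gaussian products with parameters $\alpha$ and $\alpha'$ is then at least $1-C(\alpha-\alpha')^2\sum_n\varsigma_n^2$. Hence $\Psi_\psi$ is continuous.

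For small $\alpha$, let $\ell_\alpha$ be the density of $\bigotimes_n\cN(0,1+\alpha\varsigma_n)$ with respect to the law of $(U_n)$. Put $G=\frac\alpha2\sum_n\varsigma_n(U_n^2-1)$. Direct computation gives
\[
\E\ell_\alpha^2=\prod_n(1-\alpha^2\varsigma_n^2)^{-1/2},\qquad\E[\ell_\alpha G]=\E G^2=\frac{\alpha^2}2\sum_n\varsigma_n^2 .
\]
Thus $\|\ell_\alpha-1-G\|_2\le C\alpha^2$, and $\Psi_\psi(\alpha)\sim c_\psi\alpha$ as $\alpha\to0$. Now let $k\to\infty$, and pass to a subsequence along which $k/M$ converges. If the limit is $0$, the equivalence follows from statement 2. Otherwise it follows from the convergence just proved and the continuity of $\Psi_\psi$.
\end{proof}

\subsection*{Observing whole replicas}
\begin{proof}[Proof of statement 4 of Theorem \ref{th_main}]
The distance is nondecreasing in $k$, so we may assume $u<\infty$. We work under $\P$ and use Lemma \ref{lem_lln} with no tagged node. Let $\tau$ be the first time at which an event touches at least two of the $kK$ observed nodes. Such events have total rate
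\[
\chi(t)=\sum_j\Big(p_2\sum_{n>k}\lambda_{n,j}(t)+p_1\sum_{n\le k}\lambda_{n,j}(t)\Big).
\]
Here $p_2$ is the probability that a $\mathrm{Bin}(K-1,\frac k{M-1})$ variable is at least $2$, and $p_1$ is the probability that a $\mathrm{Bin}(K-1,\frac{k-1}{M-1})$ variable is at least $1$. We have $Mp_2\to\binom{K-1}2u^2$ and $kp_1\to(K-1)u^2$. By exchangeability, $k^{-1}\sum_{n\le k}\lambda_{n,j}=\bar\lambda_j+O_2(k^{-1/2})$. Hence $\chi(t)$ converges in $L^1$, uniformly in $t$, to
\[
\chi_*(t)=\binom K2u^2\sum_j\beta_j(t).
\]

Let $c=(m,l,j)$ range over the observed nodes and the marks, and put $q_c=q_{l,j}(t,X_{m,l})$. Let $q'_c$ be the rate of the events that add a point of mark $j$ to $(m,l)$ and touch no other observed node. It equals
\[
\lambda_{m,l}\Big(1-\frac{k-1}{M-1}\Big)^{K-1}\ \text{ if }j=l,\qquad
\frac1{M-1}\sum_{n>k}\lambda_{n,j}\Big(1-\frac k{M-1}\Big)^{K-2}\ \text{ if }j\ne l.
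\]
Since $k\le C\sqrt M$, we have $q'_c=q_c(1+O(M^{-1/2}))$ in both cases.

Let $g$ be a function of the observed histories with $|g|\le1$. Let $g_t$ and $D_cg$ be given by Lemma \ref{lem_rep} for the product law. That lemma applies before time $\tau$. So $G_t=g_t\one_{\{t<\tau\}}$ satisfies
\begin{align*}
\E G_t-\E G_0&=\E\int_0^{t\wedge\tau}\Big(\sum_cD_cg\,(q'_c-q_c)-\chi g_s\Big)\diff s,\\
\E G_T^2-\E G_0^2&=\E\int_0^{T\wedge\tau}\Big(\sum_c(D_cg)^2q'_c+2g_s\sum_cD_cg\,(q'_c-q_c)-\chi g_s^2\Big)\diff s .
\end{align*}
We have $|D_cg|\le2$ and $\E\sum_c|q'_c-q_c|\le CkM^{-1/2}\le C$. The second identity therefore gives $\E\int_0^{T\wedge\tau}\sum_c(D_cg)^2q_c\diff s\le C$. By Cauchy--Schwarz, the sum over $c$ in the first identity contributes at most $C\sqrt{k/M}$.

Thus $\E G_t=\E G_0-\int_0^t\chi_*\,\E G_s\diff s+o(1)$, uniformly in $t$ and $g$, and $\E G_0$ is the mean of $g$ under the product law. By Gr\"onwall's lemma, the law of the observed histories, restricted to $\{\tau>T\}$, is within $o(1)$ in total variation of $e^{-\int_0^T\chi_*}$ times the product law. On $\{\tau\le T\}$, two observed histories have simultaneous points, which has probability zero under the product law. The distance therefore converges to $1-e^{-\int_0^T\chi_*}$.
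\end{proof}

\section{Nonvanishing of the correction: the Galves-L\"ocherbach model and a solvable example}\label{sec_ex}
The correction can vanish, for instance when all intensities are deterministic. We show that it does not vanish as soon as node $i$ influences the mean rate of another node.

\begin{proposition}\label{prop_nonzero}
Under Assumptions \ref{A1} and \ref{A2}, suppose that for some $l\ne i$ the kernel $\kappa_{li}$ is not almost everywhere zero. Then $B\ne0$ and $S\ne0$. Consequently, when $\psi$ is the whole history, all the constants $c_\psi(k)$ and $c_\psi$ are positive, and $\Delta_\psi(M,k)\to0$ as $M\to\infty$ if and only if $k=o(M)$.
\end{proposition}
\begin{proof}
By \eqref{eq_norms}, it suffices to rule out that $\theta_{j,t}=0$ for all $j\ne i$ and almost all $t$. Suppose that this holds. For bounded $h$, let $\phi=\int_0^Th(s)\,\bar x(\diff s,i)\in\cH$, and put $R_j(t)=\Gamma(\Theta_{j,t},\phi)$. The function $\phi$ is orthogonal to the compensated arrivals. So $R_j(t)=\langle\theta_{j,t},\phi\rangle=0$ almost everywhere for $j\ne i$. Applying $\Gamma(\cdot,\phi)$ to \eqref{eq_Theta} gives, for almost all $t$,
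\begin{gather*}
R_i(t)=\int_0^th(s)\,\tE[\Lambda_{i,s}D_{s,i}\Lambda_{i,t}]\diff s,\\
0=\int_0^t\kappa_{li}(t,s)\big(\beta_i(s)h(s)+R_i(s)\big)\diff s .
\end{gather*}
By the first identity and Assumption \ref{A2}, the map $h\mapsto\beta_ih+R_i$ is a Volterra operator of the second kind. It is thus onto the bounded measurable functions. The second identity then forces $\kappa_{li}=0$ almost everywhere, a contradiction. The remaining claims follow from Theorem \ref{th_main}.
\end{proof}

\begin{example}
In Example \ref{ex_GL}, an additional arrival from type $i$ at time $s$ raises the state of type $l$ at time $t>s$ by $h_{i\to l}e^{-(t-s)}$, unless another point occurs in between. Hence $\kappa_{li}(t,s)=h_{i\to l}+O(t-s)$. Proposition \ref{prop_nonzero} therefore applies to every neuron with a nonzero outgoing weight.
\end{example}

\begin{example}
Take $K=2$ and $i=1$, and consider the cFIAP with initial states $1$ and
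\[
f(y)=|y|,\quad h_{2\to1}=1,\quad h_{1\to2}=0,\quad\sigma_1(s,y)=\sigma_2(s,y)=g_1(s,y)=y,\quad g_2=0 .
\]
Each node of type $2$ fires once, at an exponential time. The state of a node of type $1$ at time $T$ is $1+A$, where $A$ is its number of arrivals. We have $\beta_2(t)=e^{-t}$, $\Theta_{2,t}=\Lambda_{2,t}$ and $b_2=0$. For $s<t$, we find $\Gamma(\Theta_{2,t},\Theta_{2,s})=e^{-t}(1-e^{-s})$, and the coefficient $\nu_2(s)$ of $\pi\Theta_{2,t}$ is $-e^{s-t}$. Hence $\theta_{2,t}(x)=-e^{-t}\,\bar x((0,t),2)$. With $p=1-e^{-T}$, formula \eqref{eq_BS} becomes
\[
B=\tfrac12\big(A-(A-p)^2\big),\qquad S(x,y)=-(A(x)-p)(A(y)-p).
\]
The only nonzero eigenvalue of $S$ is $-p$. Let $\psi$ be the input at time $T$, the state at time $T$ or the whole history. In all three cases,
\[
c_\psi(1)=\tfrac14\,\tE\big|A-(A-p)^2\big|>0,\qquad c_\psi=\frac p{\sqrt{2\pi e}},\qquad
\Psi_\psi(\alpha)=d_{TV}\big(\cN(0,1),\cN(0,1-\alpha p)\big).
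\]
So the two distances bounded by $C/\sqrt M$ in \cite{D2} are here of exact order $1/M$. For $k=M$, the total number of arrivals is $\mathrm{Bin}(M,p)$. The value of $c_\psi$ agrees with Prokhorov's constant for the Poisson approximation of the binomial law \cite{Pr}.
\end{example}

\begin{thebibliography}{99}
\bibitem{ALF} Approximate Liouville flow method for mean field. Preprint, arXiv:2612.40996.
\bibitem{AD} D. Avitabile and M. Davydov. Poisson Hypothesis and large-population limit for networks of spiking neurons. arXiv:2502.03379, 2025.
\bibitem{BDT} F. Baccelli, M. Davydov and T. Taillefumier. Replica-mean-field limits of fragmentation-interaction-aggregation processes. \emph{J. Appl. Probab.} 59, 2022.
\bibitem{BT} F. Baccelli and T. Taillefumier. Replica-mean-field limits for intensity-based neural networks. \emph{SIAM J. Appl. Dyn. Syst.} 18:1756--1797, 2019.
\bibitem{Br} P. Br\'emaud. \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.
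\bibitem{D1} M. Davydov. Propagation of chaos and Poisson Hypothesis for replica mean-field models of intensity-based neural networks. \emph{Ann. Appl. Probab.} 34:2107--2135, 2024.
\bibitem{D2} M. Davydov. Replica-mean-field limit of continuous-time fragmentation-interaction-aggregation processes. arXiv:2305.03464, 2023.
\bibitem{DF} P. Diaconis and D. Freedman. Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. \emph{J. Theoret. Probab.} 1:381--410, 1988.
\bibitem{GL} A. Galves and E. L\"ocherbach. Infinite systems of interacting chains with memory of variable length: a stochastic model for biological neural nets. \emph{J. Stat. Phys.} 151:896--921, 2013.
\bibitem{GM} C. Graham and S. M\'el\'eard. Stochastic particle approximations for generalized Boltzmann models and convergence estimates. \emph{Ann. Probab.} 25:115--132, 1997.
\bibitem{Ha} J. H\'ajek. Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5:361--374, 1960.
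\bibitem{HR} E. Hess-Childs and K. Rowan. Higher-order propagation of chaos in $L^2$ for interacting diffusions. arXiv:2310.09654, 2023.
\bibitem{Ja} J. Jacod. Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. \emph{Z. Wahrsch. Verw. Gebiete} 31:235--253, 1975.
\bibitem{JKLM} J. Jalowy, Z. Kabluchko, M. L\"owe and A. Marynych. When does the chaos in the Curie--Weiss model stop to propagate? arXiv:2307.05335, 2023.
\bibitem{Kl} L. Kleinrock. \emph{Queueing Systems}, Volumes I and II. Wiley, 1975--1976.
\bibitem{La} D. Lacker. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. \emph{Probab. Math. Phys.} 4:377--432, 2023.
\bibitem{MR} C. Marinelli and M. R\"ockner. On maximal inequalities for purely discontinuous martingales in infinite dimensions. In \emph{S\'eminaire de Probabilit\'es XLVI}. Springer, 2014.
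\bibitem{PP} T. Paul and M. Pulvirenti. Asymptotic expansion of the mean-field approximation. arXiv:1710.03618, 2017.
\bibitem{Pr} Yu. V. Prokhorov. Asymptotic behavior of the binomial distribution. \emph{Uspekhi Mat. Nauk} 8(3):135--142, 1953.
\bibitem{Ru} S. Rubenthaler. Central limit theorem through expansion of the propagation of chaos for Bird and Nanbu systems. \emph{Ann. Fac. Sci. Toulouse Math.} 25:829--873, 2016.
\bibitem{Se} R. J. Serfling. \emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.
\bibitem{ST} T. Shiga and H. Tanaka. Central limit theorem for a system of Markovian particles with mean field interactions. \emph{Z. Wahrsch. Verw. Gebiete} 69:439--459, 1985.
\bibitem{Sz} A.-S. Sznitman. Nonlinear reflecting diffusion process, and the propagation of chaos and fluctuations associated. \emph{J. Funct. Anal.} 56:311--336, 1984.
\end{thebibliography}
\end{document}
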